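# Near-Optimal Regret Minimization for the Non-Controlling Player in Single-Controller Zero-Sum Stochastic Games Without Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a single-controller zero-sum stochastic game, one player drives the state and the other affects only the payoffs. We ask how closely the second player can approach the $T$-stage value in one play of an unknown game, against a closed-loop opponent and with no assumption on the transitions. We measure her expected shortfall in total payoff, in the worst case over games with $n$ states, $d$ actions for her, payoffs in $[0,1]$, and any finite number of actions for the controller. If she sees only the states and her own payoffs, a simple rule has shortfall $O(n^{3/5}d^{2/5}T^{3/5}\log(dT))$. This is optimal up to the logarithm when $n\ge 11$ and $T$ exceeds a constant times $n^7d$. If she knows $T$ and also sees the payoffs of her other actions, shortfall $O(n^2\sqrt{dT}\log^2T)$ is achievable, and order $\sqrt T$ is necessary when $n\ge3$. Both upper bounds rest on a bound for the second differences of damped value iteration that depends on the game only through $n$.**

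## I. Introduction

Stochastic games [1] model competition in an environment with a state. In a *single-controller* game [2], the transitions depend on the actions of Player 1 alone. Guan, Raginsky, Willett, and Zois [3] asked whether regret minimization can approach the horizon-dependent value $V_T$ of such a game, as it approaches the value of a matrix game. They derived stationary strategies from an auxiliary static game. Their analysis assumes uniform mixing and confines Player 2 to open-loop strategies, and they leave the removal of the latter restriction as an open problem.

In this paper, we drop both restrictions and answer their question for Player 2. She learns during the only play of the game, and she knows neither the payoffs, nor the transitions, nor the number of her opponent's actions. Player 1 can have no comparable guarantee, since his first move may select one of two absorbing states with unknown payoffs.

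Without mixing, the game need not settle down within the horizon. Section V-A gives a three-state game in which every stationary strategy of Player 2 falls short of $TV_T$ by order $T$. She must therefore track a strategy that depends on the remaining time, and on transitions she may never observe. We show that the best worst-case shortfall is nevertheless sublinear. For fixed $n\ge11$ and $d\ge2$, up to logarithms, it is

$$T^{1/2}\ \text{ with full feedback},\qquad T^{3/5}\ \text{ with payoff feedback}.$$

In the second case, we also determine the dependence on $n$ and $d$ for large $T$. By comparison, payoff feedback suffices for a shortfall of order $\sqrt T$ in matrix games, however many actions the opponent has [4].

Earlier finite-time results on learning along one trajectory compare the learner with the long-run value. They depend on a mixing time [5] or a diameter [6], and on both action sets. Mannor and Shimkin [7] showed that a non-controlling player can asymptotically match her best stationary reply. In episodic games, square-root regret in the number of episodes is known for single-controller transitions [8] and, recently, for general transitions with hidden opponent actions [9]. These bounds use resets and are vacuous for a single episode. The exponent $3/5$ also occurs for bandits whose mean rewards are assumed to be twice differentiable in time [10]. Here the payoff sequence need not be regular at all, and the regularity has to come from the game.

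Our main tool is Lemma 1, which bounds the second differences of damped value iteration from above by $O(n/k)$ at step $k$. Existing analyses of this iteration, such as [11], concern the convergence of its first differences. We borrow several techniques. The comparison of damped and undamped iterates is standard [12]. Potentials built from pairwise distances appear in [13]. Averaging subsolutions of a concave Bellman equation is Krylov's device [14], and our local choice of averaging window is inspired by [15]. The first algorithm is a standard tracking rule [4], [16], run at each state. The second uses a multiscale representation of the comparator, as in [17], [18].

*Notation.* We write $\mathcal P(\mathsf Y)$ for the distributions on $\mathsf Y$, $D(\cdot\|\cdot)$ for relative entropy, and $\|\cdot\|$ for the supremum norm. Inequalities between functions are pointwise. The letter $C$ denotes absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $T\ge2$ and $d\ge 2$.

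## II. Problem formulation

A game consists of a state space $\mathsf X$ of size $n$, finite action spaces $\mathsf U_1,\mathsf U_2$ with $|\mathsf U_2|=d$, a payoff $c:\mathsf X\times\mathsf U_1\times\mathsf U_2\to[0,1]$, and a kernel $K(y|x,u)$ with $u\in\mathsf U_1$. Play starts at $X_1=x$. At stage $t$:

1. Both players observe $X_t$ and draw their actions $U_{1,t},U_{2,t}$, independently given the past.
2. Player 1 pays $g_t(U_{2,t})$ to Player 2, where $g_t\triangleq c(X_t,U_{1,t},\cdot)\in[0,1]^d$.
3. The next state is $X_{t+1}\sim K(\cdot|X_t,U_{1,t})$.

For $f:\mathsf X\to\mathbb R$, let $Kf(x,u)=\sum_yK(y|x,u)f(y)$ and $Lf(x,u)=Kf(x,u)-f(x)$. The Shapley operator is

$$\Psi f(x)\triangleq\max_{\nu\in\mathcal P(\mathsf U_2)}\min_{u\in\mathsf U_1}\big\{\langle\nu,c(x,u,\cdot)\rangle+Kf(x,u)\big\}.\tag{1}$$

When both players know the game and use closed-loop strategies, the value of the $T$-stage average payoff is $V_T=\Psi^T(0)/T$.

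Player 1 knows the game and may use any behavioral strategy $\boldsymbol\gamma$. Player 2 knows only $\mathsf X$, $\mathsf U_2$, and possibly $T$. After stage $t$, she observes $g_t$ (*full feedback*) or only $g_t(U_{2,t})$ (*payoff feedback*). The *shortfall* of her strategy $\boldsymbol\delta$ is

$$R_T(\boldsymbol\delta)\triangleq\sup_{\mathsf U_1,c,K,x,\boldsymbol\gamma}\Big\{TV_T(x)-\mathbb E_x^{\boldsymbol\gamma,\boldsymbol\delta}\sum_{t=1}^Tg_t(U_{2,t})\Big\}.$$

The worst-case game may depend on $T$.

Fix any pair of strategies. A *comparator* is a deterministic sequence of maps $q_t:\mathsf X\to\mathcal P(\mathsf U_2)$. Its payoff along the actual play is

$$J(q)\triangleq\mathbb E\sum_{t=1}^T\langle q_t(X_t),g_t\rangle.$$

Given functions $w_t:\mathsf X\to\mathbb R$, the *slack* of $(w,q)$ is

$$s_t(x,u)\triangleq\langle q_t(x),c(x,u,\cdot)\rangle+Kw_t(x,u)-w_{t-1}(x).$$

Because the kernel does not involve Player 2's action, telescoping gives

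$$J(q)=w_0(x)-\mathbb E\,w_T(X_{T+1})+\mathbb E\sum_{t=1}^Ts_t(X_t,U_{1,t}).\tag{2}$$

## III. An auxiliary iteration and its regularity

### A. Second differences of damped value iteration

The operator $\Psi$ is monotone and commutes with the addition of constants. By the minimax theorem, each of its coordinates is a minimum of affine functions, so $\Psi$ is concave. Moreover, optimal mixed actions of Player 1 in (1) define a stochastic matrix $P$ with $\Psi f'\le\Psi f+P(f'-f)$ for all $f'$.

Define

$$W_0=0,\qquad \rho_k\triangleq\Psi W_k-W_k,\qquad W_{k+1}=W_k+\rho_k/2.$$

Since $0\le\rho_0\le1$, monotonicity of $F=(I+\Psi)/2$ gives $0\le\rho_k\le1$ for all $k$.

**Lemma 1.** *In every single-controller game with $n$ states,*

$$e_k\triangleq\rho_{k+1}-\rho_k\le\frac{4n}{k+1}\qquad(k\ge0).$$

*Proof.* Let $P_k=(I+P)/2$, where $P$ is the above matrix for $f=W_k$. Then $Ff'\le FW_k+P_k(f'-W_k)$. Taking $f'=W_{k+1}$ and $f'=W_{k-1}$ gives

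$$\rho_{k+1}\le P_k\rho_k\quad(k\ge0),\qquad \rho_k\ge P_k\rho_{k-1}\quad(k\ge1).\tag{3}$$

Hence $e_k\le P_ke_{k-1}$, and $M_k\triangleq\max_xe_k^+(x)$ is nonincreasing.

Fix $l$ with $M_l>0$, and let $Z_l$ be a state attaining $M_l$. Run a chain with decreasing index, $Z_{k-1}\sim P_k(Z_k,\cdot)$ for $k=l,\dots,0$, and let $\pi_k$ be the law of $Z_k$. Then

$$M_l\le\langle\pi_k,e_k^+\rangle\qquad(0\le k\le l).\tag{4}$$

Let $Z'$ be an independent copy of the chain, and put

$$G_k=\mathbb E\max\{\rho_{k+1}(Z_k),\rho_{k+1}(Z_k')\}\in[0,1].$$

Condition on $(Z_k,Z'_k)=(y,y')$, and write $\xi=\rho_k(Z_{k-1})$ and $\xi'=\rho_k(Z'_{k-1})$. By (3) and Jensen's inequality,

$$\mathbb E\max\{\xi,\xi'\}\ge\max\{\rho_{k+1}(y),\rho_{k+1}(y')\}.$$

If $y=y'$, the left side exceeds the right side by at least $\frac12\mathbb E|\xi-\xi'|$. With probability $1/2$, exactly one copy uses the identity part of $P_k$. Therefore

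$$\mathbb E|\xi-\xi'|\ge\tfrac12|P\rho_k(y)-\rho_k(y)|=|P_k\rho_k(y)-\rho_k(y)|\ge e_k^+(y).$$

It follows that $G_{k-1}-G_k\ge\frac12\sum_y\pi_k(y)^2e_k^+(y)$. By (4) and the Cauchy–Schwarz inequality,

$$M_l^2\le nM_k\sum_y\pi_k(y)^2e_k^+(y)\le2nM_k(G_{k-1}-G_k).$$

Dividing by $M_k$ and summing over $k$ gives $M_l^2\sum_{k=0}^lM_k^{-1}\le2n$. If the lemma holds for all $k<l$, then

$$\frac{l(l+1)}{8n}M_l^2+M_l\le2n.$$

This inequality fails when $M_l>4n/(l+1)$, which completes the induction. □

### B. A regular certificate for the value

**Proposition 1.** *For every game and every $T$, there is a pair $(w_t,q_t)_{t\in\mathbb Z}$ with nonnegative slack such that $w_t=0$ for $t\ge T$ and*

$$w_0\ge TV_T-\sqrt T-Cn\log T.\tag{5}$$

*The differences $r_t\triangleq w_{t-1}-w_t$ and $\kappa_t\triangleq w_{t+1}-2w_t+w_{t-1}$ satisfy $\|r_t\|\le1$ and*

$$\kappa_t\le\frac{10n}{T-t}\quad(t<T),\qquad \sum_{t\ge-T}|\kappa_t(x)|\lesssim n\log T\quad(x\in\mathsf X).\tag{6}$$

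*Proof.* For $t\le T$, put $k=2(T-t)$ and $\epsilon_t=\min\{1,2n/(k+1)\}$. Let

$$w_t=W_k-\sum_{t<i\le T}\epsilon_i,$$

and let $q_t(x)$ attain the maximum in $\Psi W_k(x)$. Lemma 1 gives $\Psi W_k=W_{k+2}-e_k/2\ge W_{k+2}-\epsilon_t$, so $s_t\ge0$. For $t>T$, take $w_t=0$ and $q_t=q_T$. Then $s_t\ge0$ because $c\ge0$.

For $t\le T$, we have $r_t=(\rho_k+\rho_{k+1})/2-\epsilon_t\in[-1,1]$. For $t<T$,

$$\kappa_t=r_t-r_{t+1}=\tfrac12(e_{k-2}+2e_{k-1}+e_k)+\epsilon_{t+1}-\epsilon_t\le\frac{10n}{k-1}\le\frac{10n}{T-t}.$$

Also $\|\kappa_T\|\le1$, and $\kappa_t=0$ for $t>T$. The sum of the $\kappa_t$ telescopes and $|\kappa_t|=2\kappa_t^+-\kappa_t$, so the second part of (6) follows.

Finally, let $N_k$ be binomial with parameters $k$ and $1/2$. Monotonicity and concavity give $W_k\ge\mathbb E\,\Psi^{N_k}(0)$ by induction. Since $\|\Psi^j(0)-\Psi^T(0)\|\le|j-T|$, we obtain $W_{2T}\ge TV_T-\sqrt T$, and hence (5). □

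From now on, $w,q,s,r,\kappa$ refer to this certificate.

### C. Slowly varying near-optimal strategies

Proposition 1 controls $w$, but $q$ may change abruptly at every stage. We average $q$ over time windows, and shorten the window at those states and times where $w$ bends sharply.

**Proposition 2.** *For every game and every $2\le m\le\sqrt T$, there is a comparator $\bar q$ with*

$$\sum_{t=2}^T\|\bar q_t(y)-\bar q_{t-1}(y)\|_1\lesssim m\log T\qquad(y\in\mathsf X)\tag{7}$$

*such that, for every initial state $x$ and all strategies of the two players,*

$$J(\bar q)\ge TV_T(x)-\sqrt T-C\,\frac{nT}{m^2}\log T.\tag{8}$$

*Proof.* Let $A_bf_t$ denote the mean of $f_{t-b},\dots,f_{t+b}$. The identity $w_{t+j}+w_{t-j}-2w_t=\sum_i(|j|-|i|)^+\kappa_{t+i}$ gives

$$A_bw_t-w_t=\sum_{|i|<b}\alpha_b(i)\kappa_{t+i},\tag{9}$$

where $\alpha_b(i)$ is half the mean of $(|j|-|i|)^+$ over $|j|\le b$. In particular,

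$$0\le\alpha_b(i)\le b,\qquad0\le\alpha_b(i)-\alpha_{b-1}(i)\le1,\qquad|\alpha_b(i+1)-\alpha_b(i)|\le1.$$

Put $\vartheta=nT/m^2$, and let $H$ be the largest power of two not exceeding $T/m$. For $h\in\{1,2,4,\dots,H\}$ and $0\le t\le T$, define

$$b_t^h=\min\{h-1,\lfloor(T-t)/m\rfloor\},\qquad w^h_t=A_{b^h_t}w_t,\qquad q^h_t=A_{b^h_t}q_t.$$

Then $w^1=w$ and $w_T^h=0$. We combine the scales, state by state, through

$$\bar w_t=\vartheta\log\sum_hh^3e^{w^h_t/\vartheta},\qquad p_t^h=h^3e^{(w^h_t-\bar w_t)/\vartheta},\qquad\bar q_t=\sum_hp^h_{t-1}q^h_t.$$

*Payoff.* Averaging the inequalities $s_{t+j}\ge0$ shows that the slack of $(w^h,q^h)$ at time $t$ is at least $A_{b^h_t}w_{t-1}-w^h_{t-1}$. This quantity is zero unless the radius drops from $b$ to $b-1$. Drops occur within a set of at most $T/m$ times, common to all $h$. At a drop, $b\le(T-t+1)/m$, so (6) and (9) bound the slack below by

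$$-2b\cdot\frac{20n}{T-t+1}\ge-\frac{40n}{m}.$$

Convexity of the log-sum-exp function gives

$$\bar w_t(y)-\bar w_{t-1}(x)\ge\sum_hp^h_{t-1}(x)\big[w_t^h(y)-w^h_{t-1}(x)\big].$$

Thus the slacks of $(\bar w,\bar q)$ obey the same lower bounds, and their sum is at least $-40\vartheta$. Since $\bar w_0\ge w_0$ and $\bar w_T\lesssim\vartheta\log T$, (2) and (5) imply (8).

*Variation.* Fix a state, and put $z_t^h=w_t^h-w_t$ and $v^h_t=\sum_{|i|\le h}|\kappa_{t+i}|$. By (6) and (9),

$$|z_t^h|\le hv_t^h,\qquad|z_t^h-z_{t-1}^h|\le2v^h_t,\qquad\sum_{t=0}^Tv_t^h\lesssim hn\log T.$$

The weights $p^h_t$ are proportional to $h^3e^{z^h_t/\vartheta}$. Hence $\|p_t-p_{t-1}\|_1\lesssim v_t^H/\vartheta$, and their total variation is at most $CHn\log T/\vartheta\lesssim m\log T$.

Comparing consecutive windows gives

$$\|q_t^h-q^h_{t-1}\|_1\lesssim\frac1h+\frac m{T-t+1}.$$

It therefore remains to bound $\sum_t\sum_hp^h_t/h$. Let $h<H$. If $w_t^h-w_t^{2h}\le\vartheta$, then $p^h_t\le(e/8)p_t^{2h}$. Otherwise, $p_t^h\le1\le3hv_t^{2h}/\vartheta$. Dividing by $h$ and summing, we get

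$$\Big(1-\frac e4\Big)\sum_h\frac{p_t^h}h\le\frac1H+\frac3\vartheta\sum_{h<H}v_t^{2h}.$$

The sum of the right side over $t$ is at most $Cm\log T$. This proves (7). □

## IV. Regret minimization without mixing

### A. Payoff feedback

Divide time into epochs $[2^j,2^{j+1})$, $j\ge0$, and put

$$T_j=2^{j+1},\qquad\eta_j=(n/d)^{3/5}T_j^{-2/5}\log(dT_j),\qquad\mathcal P_j=\Big\{\nu\in\mathcal P(\mathsf U_2):\nu\ge\frac1{dT_j}\Big\}.$$

Player 2 stores one distribution per state, and resets all of them to uniform at the start of each epoch. At stage $t$, she draws $U_{2,t}$ from the distribution $\nu$ stored at $X_t$. She then replaces it by

$$\nu^+=\arg\min_{\xi\in\mathcal P_j}\big\{\eta_j\langle\xi,\hat\ell_t\rangle+D(\xi\|\nu)\big\},\qquad\hat\ell_t(b)=\frac{1-g_t(b)}{\nu(b)}\mathbf 1\{U_{2,t}=b\}.\tag{10}$$

**Theorem 1.** *Strategy (10) uses only payoff feedback and does not depend on $T$. For all $n$, $d$, and $T$, its shortfall is at most*

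$$C\,n^{3/5}d^{2/5}T^{3/5}\log(dT).$$

*Proof.* The bound is trivial unless $T\ge64$ and $n^3d^2\le T^2$. In that case $m=2(nT/d)^{1/5}$ lies in $[2,\sqrt T]$. Take $\bar q$ from Proposition 2.

The bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and the Pythagorean inequality for relative entropy give the usual one-step estimate: for $\xi\in\mathcal P_j$,

$$\langle\nu-\xi,\hat\ell_t\rangle\le\frac{D(\xi\|\nu)-D(\xi\|\nu^+)}{\eta_j}+\frac{\eta_j}2\sum_b\nu(b)\hat\ell_t(b)^2.$$

Given the past, $X_t$, and $U_{1,t}$, the vector $\hat\ell_t$ has mean $1-g_t$, and the last sum has mean at most $d$.

Apply the estimate with $\xi=(1-1/T_j)\bar q_t(X_t)+1/(dT_j)$. On $\mathcal P_j$, the function $D(\cdot\|\nu)$ is $\log(dT_j)$-Lipschitz in $\|\cdot\|_1$. Telescoping at each state and using (7), we find that the expected regret against $\bar q$ in epoch $j$ is at most

$$\frac{Cnm\log T\,\log(dT_j)}{\eta_j}+\eta_jdT_j+1.$$

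The sum over the epochs that meet $[1,T]$ is at most $Cn^{3/5}d^{2/5}T^{3/5}\log(dT)$. The error terms in (8) satisfy the same bound. □

### B. Full feedback

With full feedback, Player 2 need only follow those changes of $q_t$ that affect her payoff against the vectors $g_t$ actually played. We will show that if these changes are large, then some comparator earns a surplus over the value that pays for learning them.

Let $\beta=\sqrt{dT}/n$. Let $h_0$ be the smallest power of two that is at least $4\sqrt{dT}$, and let $H$ now be the largest power of two not exceeding $T$. We assume $h_0\le H$, since otherwise every strategy satisfies Theorem 2. Below, $B$ ranges over all integer intervals that meet $[1,T]$ and have length $|B|\in\{h_0,2h_0,\dots,H\}$. There are at most $2T$ intervals of each length.

An array $\theta$ of vectors $\theta_B(x)\in\mathbb R^d$ represents the sequence

$$\nu_t^\theta(x)=\sum_{B\ni t}\frac{\theta_B(x)}{|B|}.$$

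Let $\Theta$ be the polyhedron of arrays with $\nu^\theta_t(x)\in\mathcal P(\mathsf U_2)$ for all $x$ and $1\le t\le T$. Define

$$\Phi_t(\theta)=\sum_B\frac\beta{|B|^2}\Big[d\sum_x\|\theta_B(x)\|_2^2+\sum_{i\in B,\ 1\le i<t}\langle\theta_B(X_i),g_i\rangle^2\Big].$$

At stage $t$, Player 2 plays $\nu_t^{\theta^t}(X_t)$, where

$$\theta^t=\arg\max_{\theta\in\Theta}\Big\{\sum_{i=1}^{t-1}\langle\nu_i^\theta(X_i),g_i\rangle-\Phi_t(\theta)\Big\}.\tag{11}$$

This is a convex quadratic program of size polynomial in $n$, $d$, and $T$.

**Theorem 2.** *With full feedback and known $T$, strategy (11) has shortfall at most $Cn^2\sqrt{dT}\log^2T$.*

*Proof. Step 1: regret.* Write $\Phi_t(\theta)=\theta^\top Q_t\theta$ and $\langle\nu^\theta_t(X_t),g_t\rangle=\langle\theta,\phi_t\rangle$. Let $F_t$ be the objective in (11). Since $\Phi_{t+1}\ge\Phi_t$ and $F_t(\theta)\le F_t(\theta^t)-\Phi_t(\theta-\theta^t)$ on $\Theta$,

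$$\max_\Theta F_{t+1}\le\max_\Theta F_t+\langle\theta^t,\phi_t\rangle+\tfrac14\phi_t^\top Q_t^{-1}\phi_t.$$

Here

$$\phi_t^\top Q_t^{-1}\phi_t=\frac1\beta\sum_{B\ni t}g_t^\top\Big(dI+\sum_{i\in B,\ 1\le i<t,\ X_i=X_t}g_ig_i^\top\Big)^{-1}g_t.$$

Each summand $a$ is at most $1$, so $a\le2\log(1+a)$. Moreover, $\log(1+a)$ is the increment of the log-determinant of the displayed matrix. For fixed $B$ and a fixed state, the summands therefore total at most $2d\log(1+T)$. As $\max_\Theta F_1\le0$, every deterministic $\theta\in\Theta$ satisfies

$$\mathbb E\sum_{t=1}^Tg_t(U_{2,t})\ge J(\nu^\theta)-\mathbb E\,\Phi_{T+1}(\theta)-Cn^2\sqrt{dT}\log^2T.\tag{12}$$

*Step 2: comparators.* For a sequence $f$ and an interval $B$ of length $h$, let $f_B$ be the mean of $f$ over $B$, and put

$$\hat f_B=\frac{2f_B+f_{B-h}+f_{B+h}}4,\qquad\check f_B=f_B-\hat f_B,\qquad f_t^{[h]}=\frac1h\sum_{B\ni t,\ |B|=h}f_B.$$

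Every interval of length $2h$ containing $t$ is uniquely of the form $B\cup(B\pm h)$ with $t\in B$. Hence

$$f_t^{[2h]}=\frac1h\sum_{B\ni t,\ |B|=h}\hat f_B.$$

Set $\theta_B^*=q_B$ if $|B|=H$, and $\theta^*_B=\check q_B$ otherwise. Keeping only the coefficients of $\theta^*$ with $|B|\ge h$ represents $q^{[h]}$.

For $h<H$, let $\tilde q^{[h]}$ be obtained from this representation by multiplying each coefficient with $|B|=h$ by

$$a_B(x)\triangleq\frac1n\sum_{z\in\mathsf X}\operatorname{sgn}\big(\check w_B(x)-\check w_B(z)\big)\in[-1,1],$$

where $\operatorname{sgn}0=0$. Then $\tilde q_t^{[h]}$ is the mean of $\hat q_B+a_B\check q_B$ over the intervals $B\ni t$ of length $h$. It is a comparator, because both $\hat q_B+\check q_B$ and $\hat q_B-\check q_B$ are distributions.

Let $\Sigma$ be the largest value of $J(\cdot)-w_0(x)$ among all the $q^{[h]}$ and $\tilde q^{[h]}$. Since $\|r_t\|\le1$, identity (2) gives

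$$0\le S_h\triangleq\mathbb E\sum_{t=1}^Ts_t^{[h]}(X_t,U_{1,t})\le J(q^{[h]})-w_0(x)+2h.\tag{13}$$

In particular, $\Sigma\ge-2h_0$. The array $\theta$ of any of these comparators has $\|\theta_B(x)\|_2\le1$, and it satisfies

$$\mathbb E\,\Phi_{T+1}(\theta)\le C\sqrt{dT}+\beta\sum_h\frac{\mathcal V_h}h,\qquad\mathcal V_h\triangleq\frac1h\sum_{|B|=h}\ \sum_{t\in B\cap[1,T]}\mathbb E\,|\langle\theta_B^*(X_t),g_t\rangle|.\tag{14}$$

Here we used that these inner products have modulus at most $1$. Note that $\mathcal V_H\le T\le2H$.

*Step 3: bounding $\mathcal V_h$ by the surplus.* Fix $B$ of length $h<H$. Put $f=\check w_B$ and $\psi(x)=\frac1n\sum_z|f(x)-f(z)|$. Apply the subgradient inequality to each term of $\psi$, and keep the term $z=x$ exactly. This gives

$$\psi(y)-\psi(x)\ge a_B(x)\big(f(y)-f(x)\big)+\tfrac1n|f(y)-f(x)|,$$

and hence $|Lf|\le n(L\psi-a_BLf)$.

By the definition of slack, $\langle\check q_B,c\rangle=\check s_B-Lf+\check r_B$. Also $|\check s_B|\le\hat s_B$, since $s\ge0$. Combining these facts,

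$$|\langle\check q_B,c\rangle|\le(n+1)\big(\hat s_B+\|\check r_B\|\big)+nL\psi+n\,a_B\langle\check q_B,c\rangle.\tag{15}$$

Let $v_B$ be the sum of $|\kappa_i(y)|$ over all states $y$ and all $i\in(B-h)\cup B\cup(B+h)$. Then $\|\check r_B\|\le v_B$ and $\|\psi\|\le hv_B$. By (6), $\sum_{|B|=h}v_B\lesssim hn^2\log T$.

Evaluate (15) at $(X_t,U_{1,t})$, sum over $t\in B\cap[1,T]$, and take expectations. The terms $L\psi$ telescope to at most $\|\psi\|$. Summing over $B$, dividing by $h$, and using (13), we obtain

$$\begin{aligned}\mathcal V_h&\le(n+1)S_{2h}+n\big[J(\tilde q^{[h]})-J(q^{[2h]})\big]+Chn^3\log T\\&\le(n+1)\Sigma+Chn^3\log T.\end{aligned}$$

*Step 4: conclusion.* Apply (12) and (14) to a comparator that attains $\Sigma$. Our choice of $h_0$ ensures that $\chi\triangleq(n+1)\beta\sum_{h<H}h^{-1}\le1$. Thus

$$\mathbb E\sum_{t=1}^Tg_t(U_{2,t})\ge w_0(x)+(1-\chi)\Sigma-Cn^2\sqrt{dT}\log^2T.$$

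Since $(1-\chi)\Sigma\ge-2h_0$, the theorem follows from (5). □

## V. Lower bounds

Both constructions contain absorbing states $\underline0$ and $\underline1$, with payoffs $0$ and $1$. Any unused states are unreachable.

### A. Full feedback

**Theorem 3.** *If $n\ge3$, every strategy with full feedback has shortfall at least $\sqrt T/C$.*

*Proof.* Player 1 has actions $u=\pm1$. Label the actions of Player 2 by $b=\pm1$, using both labels. At the initial state $o$, the payoff is $(1+ub)/2$. For an unknown $\sigma=\pm1$, the state moves to $\underline1$ with probability $(1-\sigma u)/(2T)$, moves to $\underline0$ with probability $(1+\sigma u)/(2T)$, and otherwise stays at $o$. With $y_t=1-t/T$, the expected total payoff is

$$\frac T2+\frac12\,\mathbb E\sum_{t=1}^T\mathbf 1\{X_t=o\}\,u_t(b_t-\sigma y_t).\tag{16}$$

Drawing $b_t$ with mean $\sigma y_t$ shows that $TV_T(o)\ge T/2$.

Let $\sigma$ be uniform, and let Player 1 draw independent actions with mean $\sigma\epsilon$, where $\epsilon=1/(40\sqrt T)$. Given $X_t=o$, Player 2 has seen $t-1$ independent signs. Pinsker's inequality gives $\mathbb E[\sigma b_t\mid X_t=o]\le\epsilon\sqrt{2T}<1/25$. Also, $\sum_t\Pr(X_t=o)y_t\ge T/11$. By (16), the average shortfall is at least $\frac{\epsilon T}2(\frac1{11}-\frac1{25})$. □

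In the same game, a stationary strategy with mean $\bar b$ can be answered by $u_t$ of sign opposite to $\bar b-\sigma y_t$. By (16), it falls short by order $T$, as claimed in the Introduction.

### B. Payoff feedback

**Theorem 4.** *There is an absolute constant $C$ such that, if $n\ge11$ and $T\ge Cn^7d$, every strategy with payoff feedback has shortfall at least*

$$n^{3/5}d^{2/5}T^{3/5}/C.$$

*This remains true if Player 2 knows $T$ and the kernel.*

*Proof.* We use rare irreversible transitions to make a different group of actions best for Player 1 in each of $m$ time blocks. Each group poses a new bandit problem at every active state.

*Step 1: the games.* Let

$$N=\lfloor(n-2)/3\rfloor\ge3,\qquad m=\lceil(NT/d)^{1/5}\rceil,\qquad M=\lceil C_0m^2/N\rceil,\qquad\Delta=\frac1{12M},$$

where $C_0$ is a large absolute constant. Put $\ell=T/m$. Block $j\in\{1,\dots,m\}$ consists of the stages in $((j-1)\ell,j\ell]$. Its center is $t_j=(j-\frac12)\ell$, and we set $\tau_j=T-t_j$. By the hypothesis on $T$, we may assume that $m/N^{3/2}$, $\ell$, $T/N^2$, and $\Delta T$ exceed any required absolute constant.

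There are $N$ *clock states* $v\in\mathbb Z_N$. At $v$, whatever the actions, the payoff is $(1+\cos(2\pi v/N))/2$. The state moves to $v+1$ with probability $\lambda=N^2/T$ and otherwise stays. Let

$$\omega=e^{2\pi\sqrt{-1}/N},\qquad\zeta=1-\lambda+\lambda\omega,\qquad\varphi=\arg\zeta,\qquad\Gamma=\frac1{8T|1-\zeta|}.$$

We have $\operatorname{Im}\zeta=\lambda\sin(2\pi/N)$, $|1-\zeta|=2\lambda\sin(\pi/N)$, and $1\ge|\zeta|^2\ge1-4\pi^2/T$. Consequently,

$$\varphi\asymp N/T,\qquad\Gamma\asymp1/N,\qquad\Gamma\le1/96,\qquad|\zeta|^T\asymp1.\tag{17}$$

Define a distribution on the clock states by

$$\mu_j(v)=\frac{1+2\operatorname{Re}(\alpha_j\omega^{-v})}N,\qquad\alpha_j=\frac{1-\zeta}{2|1-\zeta|}\,e^{-\sqrt{-1}\,\varphi\tau_j}.$$

Under $\mu_j$, the mean of $\omega^v$ is $\alpha_j$, and each transition multiplies this mean by $\zeta$. The expected payoff of $\tau$ stages started from $\mu_j$ is therefore

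$$\frac\tau2+2T\Gamma\big[\cos(\varphi\tau_j)-|\zeta|^\tau\cos(\varphi(\tau-\tau_j))\big].\tag{18}$$

There are also $2N$ *active states* $(i,z)\in\{1,\dots,N\}\times\{0,1\}$. Player 1's actions are the pairs $(j,k)\in\{1,\dots,m\}\times\{1,\dots,M\}$. The unknown parameter is an array of *correct* actions $\sigma_{ij}\in\mathsf U_2$. The payoff at $(i,z)$ is

$$\frac{\tau_j^2}{4T^2}+\Gamma\big(1-\cos(\varphi\tau_j)\big)+\frac z2+\Delta\tilde k\ \in[0,1],$$

where $\tilde k=k$ if Player 2 plays $\sigma_{ij}$, and $\tilde k=\max\{k-1,1\}$ otherwise. The transitions from an active state do not depend on $\sigma$:

- With probability $1/(2T)$, the next state is drawn from $\mu_j$.
- With probability $1/(2T)$, it is $\underline0$ or $\underline1$, with conditional probabilities $\tau_j/T$ and $1-\tau_j/T$.
- Otherwise it is $(i',z')$, where $i'$ is uniform and $z'$ is an independent Bernoulli variable with parameter $\frac12-\frac{2\Delta k}{1-1/T}\in[\frac14,\frac12]$.

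We start at $(i,0)$ with $i$ uniform. It suffices to bound the shortfall on average over $i$ and a uniform $\sigma$.

*Step 2: the value.* The probability that stage $t$ is active is $(1-1/T)^{t-1}$, whatever the strategies. Attribute to each active stage the term $z'/2$ of the next stage, and all payoffs that follow an exit at that stage. The mean of the former cancels $\Delta k$, except at stage $T$. By (18), the expected total payoff is

$$\Upsilon+\mathbb E\sum_{t\text{ active}}\Big[\Pi_t(|t-t_{j_t}|)-\Delta\,\mathbf 1\{k_t>1,\ U_{2,t}\ne\sigma_{i_tj_t}\}\Big]\tag{19}$$

plus a term in $[0,1]$. Here $\Upsilon$ depends on neither $\sigma$ nor the strategies, and

$$\Pi_t(s)=\frac{s^2}{4T^2}+\Gamma|\zeta|^{T-t}\big(1-\cos(\varphi s)\big).$$

The function $\Pi_t$ increases on $[0,\pi/\varphi]$, and beyond that interval it is at least $1/(CN^2)$. By (17), $\varphi\ell\le1$ and $\Pi_t(\ell/2)\lesssim N/m^2$. Since $m/N^{3/2}$ is large, it follows that

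$$\Pi_t(s')\ge\Pi_t(\ell/2)\ge\Pi_t(s)\qquad(0\le s\le\ell/2\le s').$$

If $s\le0.49\ell$, then (17) also gives $\Pi_t(\ell/2)-\Pi_t(s)\ge N/(Cm^2)\ge\Delta$, provided $C_0$ is large.

Let $j(t)$ be the block containing $t$, and suppose an informed Player 2 plays $\sigma_{i_t,j(t)}$. When $|t-t_{j(t)}|\le0.49\ell$, the bracket in (19) is at least $\Pi_t(|t-t_{j(t)}|)$, whatever Player 1 does. There are at most $0.03T$ other stages, and at those it is smaller by at most $\Delta$. Hence

$$TV_T\ge\Upsilon'-0.03\,\Delta T,\qquad\Upsilon'\triangleq\Upsilon+\sum_{t=1}^T(1-1/T)^{t-1}\Pi_t(|t-t_{j(t)}|).\tag{20}$$

*Step 3: information.* Against the learner, Player 1 uses $j_t=j(t)$. He draws $k_t$ independently from

$$p_k=a_k^2/Z,\qquad a_k=\min\{k,M+1-k\},\qquad Z=\sum_ka_k^2\asymp M^3.$$

The only observations at a stage that depend on $\sigma$ are $\tilde k$ and $z'$. After a correct action, $\tilde k$ has law $p$. After a wrong action, its law $p'$ satisfies $|p'_k-p_k|\le4a_k/Z$, so

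$$D(p'\|p)\le\sum_k\frac{(p'_k-p_k)^2}{p_k}\le\frac{16M}Z\lesssim\Delta^2.$$

Given $\tilde k$, the parameters of $z'$ in the two cases lie in $[\frac14,\frac12]$ and differ by at most $4\Delta$. The observation after a wrong action therefore has relative entropy $O(\Delta^2)$ with respect to the observation after a correct one.

Fix $(i,j)$ and all other entries of $\sigma$. Let $\mathbb P_b$ be the law of Player 2's history when $\sigma_{ij}=b$, and let $\mathbb P_0$ be its law when every action is treated as wrong at $(i,j)$. Let $Y_b$ count the active stages of block $j$ with $i_t=i$ and $U_{2,t}=b$. The chain rule gives $D(\mathbb P_0\|\mathbb P_b)\lesssim\Delta^2\,\mathbb E_0Y_b$.

At an active stage, $i_t$ is uniform and independent of everything else that Player 2 has seen. Thus each stage contributes to the mean of $Y_b$ the expectation of a function of her history with values in $[0,1/N]$. By Pinsker's inequality,

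$$\mathbb E_bY_b\le\mathbb E_0Y_b+\frac{C\ell}N\sqrt{\Delta^2\,\mathbb E_0Y_b}.$$

Average over $b$, using $\sum_b\mathbb E_0Y_b\le2\ell/N$. Then average over the other entries of $\sigma$ and sum over $(i,j)$. If $A\ge T/2$ is the expected number of active stages, the expected number of correct actions is at most

$$\frac Ad+CT\sqrt{\frac{\Delta^2T}{mNd}}\le\frac A2+\frac T8.$$

The last step uses $\Delta\le N/(C_0m^2)$ and $m^5\ge NT/d$, with $C_0$ large.

On average, Player 2 is therefore wrong at $T/8$ or more active stages. Since $k_t$ is independent of her action and $p_1\le1/2$, (19) bounds her payoff by $\Upsilon'+1-\Delta T/16$. By (20), her shortfall is at least

$$0.03\,\Delta T-1\asymp\frac{NT}{m^2}\asymp n^{3/5}d^{2/5}T^{3/5}.\qquad\square$$

Combining the four theorems gives the rates announced in the Introduction.

**Corollary 1.** *Fix $n\ge11$ and $d\ge2$. As $T\to\infty$, the smallest worst-case amount by which Player 2's expected average payoff falls below $V_T$ is, up to logarithmic factors, of order $T^{-1/2}$ with full feedback and $T^{-2/5}$ with payoff feedback.*

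The games in Theorem 4 give Player 1 $O(T^{3/5})$ actions, and some growth with $T$ is necessary. Indeed, rounding $c$ and $K$ to precision $(nT)^{-2}$ changes expected total payoffs by $O(1)$. If Player 2 knows $|\mathsf U_1|$, she can run Exp4 [4] over optimal Markov strategies of the exponentially many rounded games. This gives shortfall $O\big(\sqrt{nd(n+d)|\mathsf U_1|\,T\log(nT)}\big)$.

## VI. Conclusion

We have shown that the non-controlling player can approach the horizon-dependent value of every single-controller game by regret minimization, in one play and at a rate independent of the kernel and of her opponent's action set. The reason is a regularity property of the value as a function of the horizon, which holds whenever the number of states is bounded and takes the place of mixing. The optimal exponent is $1/2$ with full feedback and $3/5$ with payoff feedback.

Our guarantees hold in expectation. The logarithmic factors, the optimal dependence on $n$ and $d$ under full feedback, and the exact payoff-feedback rate outside the range of Theorem 4 are not determined here.
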